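\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\fO}{f_{\mathcal O}}
\newcommand{\smin}{\mathit{min}}
\newcommand{\smax}{\mathit{max}}
\newcommand{\etal}{\textit{et al.}}

\title{Monotonic Ranks in Monotonic Differentiable\\ Sorting Networks Require Linear Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonic swaps make the values returned by a differentiable sorting network monotonic, for every wiring. Ranking losses, however, are computed from the relaxed permutation matrix. We determine, up to a constant factor, how many layers it takes to extend the guarantee to this matrix, so that raising the score of an item never lowers its probability of reaching the top $k$. Every sorting network on $n$ wires with monotonic, error-bounded swaps needs at least $n/2$ layers for this. The bound holds even if each swap has its own sigmoid function and the probabilities may move in the wrong direction by any fixed factor. It thus excludes all networks of polylogarithmic depth. Conversely, the odd-even network attains the guarantee up to a bounded factor with $n$ layers, and we construct a network with $2n-3$ layers that attains it exactly. Monotonicity in the scores of the other items is impossible at any depth once $n\ge3$.
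\end{abstract}

\section{Introduction}

A differentiable sorting network~\cite{petersen2021} maps scores $x\in\R^n$ to a relaxed permutation matrix $\bP$ and to relaxed sorted values $\hat x=\bP x$. Petersen \etal~\cite{petersen2022} found sigmoid functions for which $\hat x$ is monotonic in $x$ and has a bounded error. Their motivation was to avoid gradients of the wrong sign. Since monotonic maps can be composed, their result applies equally to the odd-even network with $n$ layers, the bitonic network with $\mathcal O(\log^2n)$ layers, and the AKS network with $\mathcal O(\log n)$ layers.

The cross-entropy losses used for training depend on $\bP$ rather than on $\hat x$. Column $i$ of $\bP$ is a distribution over the ranks of item $i$, and
\begin{equation}
T_{k,i}(x)=\sum_{r\le k}\bP_{r,i}(x)
\end{equation}
is the probability that $i$ is among the $k$ largest items. The top-$k$ loss of~\cite{topk}, for example, is $-\log T_{k,i}$ for the true class $i$. A gradient of the correct sign for this loss means that $T_{k,i}$ is non-decreasing in $x_i$. We call this property \emph{rank-monotonicity}.

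In this work, we ask how far the guarantee of~\cite{petersen2022} can be extended from values to ranks, and we find that the answer depends on the wiring. A monotonic swap needs a heavy-tailed sigmoid function, so it transfers probability even between distant items. As a result, $\bP$ reveals which pairs of items the hard network compares. Rank-monotonicity then forces two compared items to remain compared when their scores move closer together. We prove that no sorting network of sublinear depth has this property.

\paragraph{Contributions.}
For sorting networks with monotonic, error-bounded swaps, we show that the optimal depth for rank-monotonicity is $\Theta(n)$. At least $n/2$ layers are necessary, even for rank-monotonicity up to an arbitrary factor (Theorem~\ref{thm:main}). This weaker property is attained with $n$ layers (Theorem~\ref{thm:oddeven}), and the exact property with $2n-3$ layers (Theorem~\ref{thm:exact}). We also show that no such network on three or more wires has ranks that are monotonic in the scores of the other items (Theorem~\ref{thm:cross}).

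\section{Related Work}

Relaxations of sorting were proposed by Grover \etal~\cite{grover}, Cuturi \etal~\cite{cuturi}, and Blondel \etal~\cite{blondel}. Paulus \etal~\cite{softjax} give a recent overview.

Petersen \etal~\cite{petersen2021} introduced differentiable sorting networks. Their follow-up~\cite{petersen2022} is the work closest to ours, and we take from it the class of swaps, the connection between monotonicity and heavy tails, and the error bound. Petersen \etal~\cite{topk} use these networks for top-$k$ classification, where a small depth reduces both cost and error. Kim \etal~\cite{kim} study the accumulation of error and remove it from the forward pass with a straight-through estimator. We know of no earlier depth bound for monotonicity of $\bP$ beyond the $\Omega(\log n)$ layers that every sorting network needs.

Afshani \etal~\cite{afshani} study the number of comparisons in which a single item takes part, and they obtain a depth bound of $\Omega(\log^2n)$ for networks based on binary merging. Our lower bound also counts the comparisons of one item, but allows any wiring. It uses two classical tools. One is pruning a network by setting inputs to $\pm\infty$, as in Van Voorhis~\cite{voorhis}. The other is a lemma on essential variables that goes back to Lupanov, Solovjev, and Salomaa; see~\cite{salomaa}.

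\section{Background: Sorting Networks}

A sorting network has $n\ge2$ wires and $\ell$ layers. Each layer applies conditional swaps to disjoint pairs of wires, and each swap has a max output and a min output. \emph{Item} $i$ enters on wire $i$ with \emph{score} $x_i$. We sort in descending order, so output wire $r$ carries the $r$-th largest score. Examples are the odd-even~\cite{habermann}, bitonic~\cite{batcher}, and AKS~\cite{aks} networks.

If no other item has the score $x_i$, the wires carrying this value form the \emph{path} of item $i$. Two items \emph{meet} if their paths enter a common swap. Paths and meetings always refer to the hard network. This network commutes with every non-decreasing map applied to all values~\cite{knuth}. Applying $t\mapsto\operatorname{sign}(t-x_i)$ shows:
\begin{equation}\label{eq:path}
\text{the path of an item depends only on the set of items with a larger score.}
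\end{equation}

\subsection{Differentiable Sorting Networks}

We use the definitions of~\cite{petersen2022}. A \emph{sigmoid function} is a continuous non-decreasing $f:\R\to[0,1]$ with $f(-d)=1-f(d)$ and $\lim_{d\to\infty}f(d)=1$. It defines the relaxed swap
\[
\smax_f(a,b)=a f(a-b)+b f(b-a),\qquad \smin_f(a,b)=a f(b-a)+b f(a-b).
\]
Let $\mu(d)=\smin_f(d,0)=d f(-d)$. The swap is \emph{monotonic} if $\mu$ is non-decreasing, and \emph{error-bounded} if its \emph{error} $\sup\mu$ is finite. The reciprocal, Cauchy, and optimal sigmoid functions of~\cite{petersen2022} have both properties. The optimal one, at inverse temperature $\beta$, has error $\epsilon=1/(16\beta)$ and is given by
\begin{equation}\label{eq:fO}
\fO(d)=\frac12+\frac{d}{16\epsilon}\quad\text{for }|d|\le4\epsilon,\qquad
\fO(-d)=1-\fO(d)=\frac{\epsilon}{d}\quad\text{for }d\ge4\epsilon.
\end{equation}

We call a relaxed sorting network \emph{admissible} if all its swaps are monotonic and error-bounded. Each swap $g$ may have its own sigmoid function $f_g$, with corresponding $\mu_g$ and error $\epsilon_g$. Since $f_g$ is continuous and $f_g(0)=1/2$, the non-decreasing function $\mu_g$ is positive on $(0,\infty)$. Hence
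\begin{equation}\label{eq:tail}
0<f_g(-d)\le\epsilon_g/d\quad\text{for }d>0,\qquad\text{and}\qquad \lim_{d\to\infty}d f_g(-d)=\epsilon_g>0.
\end{equation}
Let $\epsilon=\max_g\epsilon_g$. A relaxed layer differs from the hard layer by at most $\epsilon$ in the maximum norm, and a hard layer is non-expansive in this norm. Thus, every relaxed wire value is within $\epsilon\ell$ of the hard one, as in~\cite[Theorem~9]{petersen2022}.

The matrix $\bP$ is the product of the layer-wise relaxed permutation matrices. Equivalently, $\bP_{r,i}$ is the probability that a \emph{token} starting on wire $i$ ends on wire $r$. At a swap $g$ with relaxed value $a$ on the token's wire and $b$ on the other, the token takes the max output with probability $f_g(a-b)$. We say that the token \emph{jumps} when the hard value on the wire it occupies changes. At a swap whose hard inputs differ by $\Delta>0$,
\begin{equation}\label{eq:jump}
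\Pr[\text{jump}]=f_g(-\Delta+\eta)\qquad\text{for some }|\eta|\le2\epsilon\ell .
\end{equation}

The \emph{mirror image} of a network exchanges the min and max outputs of every swap and reverses the numbering of the wires. With the items keeping their names, its run on $-x$ has the same meetings as the original run on $x$, and its $T_{n-k,i}$ equals the original $1-T_{k,i}$.

\section{Rank-Monotonic Differentiable Sorting Networks}

We first prove the lower bound. In Section~\ref{sec:networks}, we turn to specific networks and show that its order is tight.

\subsection{Theory}

Because the losses are logarithmic in $\bP$, we measure violations of monotonicity by ratios.

\begin{definition}[Rank-Monotonicity]
Let $C\ge1$. A network is \emph{$C$-rank-monotonic} if, for all $i$ and $k$,
\begin{equation}\label{eq:def}
T_{k,i}(x)\le C\,T_{k,i}(x')\qquad\text{and}\qquad 1-T_{k,i}(x')\le C\,\bigl(1-T_{k,i}(x)\bigr)
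\end{equation}
whenever $x'$ arises from $x$ by raising $x_i$. For $C=1$, it is \emph{rank-monotonic}.
\end{definition}

The two inequalities are mirror images of each other. The factor $C$ may depend on the network in any way. We relate this property to one of the wiring alone.

\begin{definition}[Persistence]
A sorting network is \emph{persistent} if the following holds for all inputs $x,x'$, each with distinct entries, that differ only in coordinate $i$. If $i$ meets $j$ on $x$, and $x_i'$ lies strictly between $x_i$ and $x_j$, then $i$ meets $j$ on $x'$.
\end{definition}

\begin{lemma}[Rank-Monotonicity Implies Persistence]\label{lem:persist}
An admissible network that is $C$-rank-monotonic for some $C$ is persistent.
\end{lemma}

\begin{proof}
Suppose that $i$ meets $j$ at swap $g$ on $x$, but does not meet $j$ on $x'$. By passing to the mirror image if necessary, assume $x_i<x_i'<x_j$. Let $x_j$ be the $k$-th largest score. For $s\ge4\epsilon\ell$ and $H\ge6$, assign new scores to the items other than $i$:
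\[
\begin{array}{l|ccccc}
\text{old score}&<x_i&\in(x_i,x_i')&\in(x_i',x_j)&x_j&>x_j\\\hline
\text{new score}&0&2s&4s&5s&Hs
\end{array}
\]
Complete them to an input $z$ by $z_i=s$, and to an input $z'$ by $z'_i=3s$. By~\eqref{eq:path}, $i$ meets $j$ at $g$ on $z$, and does not meet $j$ on $z'$. On both inputs, a token ends in the top $k$ exactly if its final hard value is $5s$ or $Hs$. By~\eqref{eq:tail} and~\eqref{eq:jump}, a jump over a distance $\Delta\ge s$ has probability at most $2\epsilon/\Delta$, whatever the token has done before.

On $z$, the token of $i$ may jump at $g$ and nowhere else. Therefore,
\begin{equation}\label{eq:low}
T_{k,i}(z)\ge\Bigl(1-\frac{2\epsilon\ell}{s}\Bigr)f_g(-5s)\ge\frac{\mu_g(5s)}{10s}.
\end{equation}
On $z'$, no swap has the hard inputs $3s$ and $5s$. To end in the top $k$, the token must jump at least twice or jump from $3s$ to $Hs$. Given $s$, we choose $H$ so large that
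\begin{equation}\label{eq:up}
T_{k,i}(z')\le\binom\ell2\Bigl(\frac{2\epsilon}{s}\Bigr)^2+\frac{2\epsilon\ell}{(H-3)s}<\frac{2\epsilon^2\ell^2}{s^2}.
\end{equation}
Thus, $T_{k,i}(z)/T_{k,i}(z')$ is unbounded as $s\to\infty$, which contradicts~\eqref{eq:def}.
\end{proof}

It remains to show that persistent networks are deep. A variable of a Boolean function is \emph{essential} if flipping it changes the function value at some point. A variable that is essential after some other variables have been fixed is also essential if only a subset of them is fixed. Part~(i) of the next lemma is the classical result mentioned above~\cite{salomaa}, and we include its short proof.

\begin{lemma}[Chains of Essential Variables]\label{lem:chain}
Let $h$ be a Boolean function with $N\ge1$ essential variables.
(i) Some essential variable can be fixed so that the other $N-1$ remain essential.
(ii) There are a bit $b$ and distinct variables $i_1,\dots,i_m$ with $m\ge(N+1)/2$ such that each $i_p$ is essential after fixing $i_1=\dots=i_{p-1}=b$.
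\end{lemma}

\begin{proof}
(i) Choose an essential variable $i$ and a bit $b$ for which $h|_{i=b}$ has the most essential variables. Suppose that $i'\ne i$ is essential in $h$ but not in $h|_{i=b}$. Choose $b'$ such that $i$ is essential in $h|_{i'=b'}$. Since $h|_{i=b}=h|_{i'=b',\,i=b}$, every essential variable of $h|_{i=b}$ is essential in $h|_{i'=b'}$. So is $i$, which contradicts the choice of $(i,b)$.

(ii) Apply (i) $N-1$ times. This orders the essential variables and assigns bits to all but the last, such that each is essential once its predecessors are fixed. Let $b$ be a most frequent bit. Take the variables with bit $b$ in this order, followed by the last variable.
\end{proof}

\begin{theorem}[Depth of Persistent Networks]\label{thm:persist}
In a persistent sorting network on $n$ wires, every item meets at least $n/2$ different items on some input.
\end{theorem}

\begin{proof}
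Fix an item $j$ and set $x_j=0$. We assign the other scores in rounds $r=1,2,\dots$. Round $r$ treats a non-empty block $X_r$ of items. Their scores have a common sign and distinct absolute values in $(\frac1{r+1},\frac1r)$, so later blocks lie closer to $x_j$. Items other than $j$ without a score are \emph{free}.

\emph{Choice of the block.} Suppose that free items remain. Run the hard network with the items of $X_1,\dots,X_{r-1}$ at $\pm\infty$ according to their signs, and with finite variables for $j$ and the free items. Which wires carry $+\infty$, $-\infty$, or a finite value does not depend on these variables. Hence neither does the path of $j$, up to the first swap $g$ at which its opponent is finite. Such a swap exists, because otherwise the output position of $j$ would not depend on the variables.

Before $g$, item $j$ has been compared only with infinite values. The other input $v$ of $g$ is therefore an expression in $\min$, $\max$, and the free scores, in which $x_j$ does not occur. Let $h$ be the Boolean function given by this expression. It is not constant, and for every threshold $t$,
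\begin{equation}\label{eq:threshold}
v>t\iff h\bigl((\mathbf 1[x_i>t])_{i\text{ free}}\bigr)=1 .
\end{equation}
Let $X_r$ be the set of essential variables of $h$, and take $b$ and $i_1,\dots,i_m$ from Lemma~\ref{lem:chain}. Give $X_r$ positive scores if $b=0$, and negative scores if $b=1$. By increasing absolute value, its order is $i_1,\dots,i_m$, followed by the rest of $X_r$.

\emph{Meetings.} Let $x$ be the input obtained after all rounds. Fix a round $r$ and $p\le m$. We claim that $i_p$ meets $j$ on $x$. By Lemma~\ref{lem:chain}, there is an assignment of bits to $X_r\setminus\{i_p\}$, equal to $b$ on $i_1,\dots,i_{p-1}$, under which $h$ depends on $i_p$. Obtain $\tilde x$ from $x$ by permuting the scores of $X_r$ so that, by increasing absolute value, the order is
\[
i_1,\dots,i_{p-1},\quad\text{the other items with bit }b,\quad i_p,\quad\text{the items with bit }1-b .
\]
For either value of $b$, the items with bit $1$ now lie above $i_p$, and those with bit $0$ lie below it. Since $h$ depends only on $X_r$, \eqref{eq:threshold} gives $v=\tilde x_{i_p}$. By~\eqref{eq:path}, replacing the earlier blocks by $\pm\infty$ does not affect the paths of $i_p$ and $j$. So $i_p$ meets $j$ at $g$ on $\tilde x$.

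If $i_p$ is not yet the $p$-th item of its block in this order, move its score towards $0$ until it is. By persistence, $i_p$ still meets $j$. Both $i_p$ and $j$ now have the same sets of larger items as on $x$, and the claim follows from~\eqref{eq:path}.

The blocks partition the $n-1$ items other than $j$. Thus, on $x$, item $j$ meets at least $\sum_r(|X_r|+1)/2\ge n/2$ different items.
\end{proof}

\begin{theorem}[Depth of Rank-Monotonic Networks]\label{thm:main}
An admissible network on $n$ wires with $\ell<n/2$ layers is not $C$-rank-monotonic for any $C$.

If all its swaps use $\fO$ with a common $\beta$, then for every $C\ge1$ there are $i$, $k$, and an input at which one of the following happens: raising $x_i$ decreases $T_{k,i}$, or lowering $x_i$ decreases $1-T_{k,i}$, from at least $1/(200\,C\ell^2)$ to less than $1/(200\,C^2\ell^2)$.
\end{theorem}

\begin{proof}
An item meets at most one item per layer. By Theorem~\ref{thm:persist}, the network is not persistent, and Lemma~\ref{lem:persist} gives the first statement. For the second, take $s=20\,C\ell^2\epsilon$ in~\eqref{eq:low} and~\eqref{eq:up}, and note that $\mu_g(5s)=\epsilon$ by~\eqref{eq:fO}.
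\end{proof}

Hard ranks have a second monotonicity property: raising one score never improves the rank of another item. Additional depth does not help to preserve this one.

\begin{theorem}[Monotonicity in the Other Scores]\label{thm:cross}
In every admissible network on $n\ge3$ wires, there are $k\in\{1,2\}$ and $i\ne j$ such that raising $x_j$ increases $T_{k,i}$ at some input.
\end{theorem}

\begin{proof}
Suppose not. Let $a,b$ be the items at a swap of the first non-empty layer, and let $c$ be a third item. Give them distinct scores $sz_a,sz_b,sz_c$, and give all other items the score $-s^2$. Let $\mathrm{lo}$ and $\mathrm{hi}$ be the lowest and highest of the three, and let $w$ be the sum of $\epsilon_g$ over the swaps at which these two meet. It depends only on the order of $z_a,z_b,z_c$. Two jumps, or a jump to $-s^2$, have probability $\mathcal O(s^{-2})$. Hence~\eqref{eq:tail} and~\eqref{eq:jump} give
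\[
\lim_{s\to\infty}s\,T_{1,\mathrm{lo}}=\lim_{s\to\infty}s\,(1-T_{2,\mathrm{hi}})=\frac{w}{z_{\mathrm{hi}}-z_{\mathrm{lo}}}.
\]
Let the three values be $0,1-\delta,1$, and raise the middle one to $1+\delta$. If $w'$ belongs to the new order, the first limit gives $w\ge w'/(1+\delta)$. Letting $\delta\to0$, and then exchanging the roles of the two orders, we get $w=w'$. So exchanging the upper two items preserves $w$. The second limit shows the same for the lower two, by lowering the middle value of $-1,-1+\delta,0$ to $-1-\delta$. Thus, all six orders have the same $w$.

The set of swaps that compare two of the three items does not depend on the order. Let $g$ be the first one that involves $c$. The earlier ones compare $a$ with $b$, and their errors have a sum $w_0>0$. The opponent of $c$ at $g$ is either always the larger or always the smaller of $a,b$. Compare $(z_a,z_b,z_c)=(3,1,2)$ with $(2,1,3)$ in the first case, and with $(3,2,1)$ in the second. In both runs, $g$ compares the same two values, and after $g$ all hard values agree. Before $g$, the values $1$ and $3$ meet only in the first run. So the two values of $w$ differ by $w_0$, a contradiction.
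\end{proof}

\paragraph{Discussion.}
If the sigmoid functions are differentiable and $\ell<n/2$, Theorem~\ref{thm:main} with $C=1$ gives an input with $\partial T_{k,i}/\partial x_i<0$. There, a gradient step on the scores under the top-$k$ loss lowers the score of the true class, although $\hat x$ is monotonic. The probabilities involved are small, but for $\fO$ the drop is $\Omega(\ell^{-2})$ at every $\beta$. The proof uses only that the relaxed values stay within a constant of the hard ones. It therefore also applies if $\bP$ is computed from exact wire values.

\subsection{Sorting Networks}\label{sec:networks}

We now examine three wirings. Table~\ref{tab:overview} gives an overview.

\paragraph{Bitonic network.}
Theorem~\ref{thm:main} covers the bitonic network for $n\ge32$. Persistence in fact fails for every power of two $n\ge4$. Let all scores in the first half exceed all scores in the second. Items from different halves then meet only in the first layer of the last merge, which pairs the $r$-th largest item of one half with the $r$-th smallest of the other. So the smallest item meets the largest, and it no longer does once it is raised just above the second smallest.

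\paragraph{Odd-even network.}
This network has $n$ layers and compares only neighboring wires. The next theorem shows that its depth is optimal up to a factor of two among admissible networks with bounded violations.

\begin{theorem}[Networks on Neighboring Wires]\label{thm:oddeven}
Suppose that each swap of an admissible network acts on wires $w,w+1$ and has its max output on wire $w$. Then the network is $C$-rank-monotonic for some finite $C$.
\end{theorem}

\begin{proof}
We write $\asymp$ for equality up to positive factors that do not depend on the input. A \emph{route} $\sigma=(\sigma_0,\dots,\sigma_\ell)$ with $\sigma_0=i$ is a sequence of wires that the token of $i$ can take. Let $v_0,\dots,v_\ell$ be the hard values along it on input $x$, and put
\[
W_x(\sigma)=\prod_{t=1}^{\ell}\frac1{1+|v_t-v_{t-1}|},\qquad V(x)=\max_{\sigma:\ \sigma_\ell\le k}W_x(\sigma).
\]
By~\eqref{eq:tail}, $f_g(d+\eta)\asymp1/(1+\max(-d,0))$ uniformly in $d\in\R$ and $|\eta|\le2\epsilon\ell$. So a route has probability $\asymp W_x(\sigma)$. There are at most $2^\ell$ routes, hence $T_{k,i}\asymp V$. We show that $V(x)\le V(x')$ if $x'$ arises by raising $x_i$. This gives the first inequality of~\eqref{eq:def}, and the mirror image gives the second. Since $V$ is continuous, we may assume distinct entries. Let $\pi$ be the path of $i$ on $x'$.

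We claim that after layer $t$, the wires with index below $\pi_t$ have the same hard values on $x$ and $x'$. This holds for $t=0$. After layer $t\ge1$, each such wire either is computed from wires with index below $\pi_{t-1}$, or is the max output of a swap at which $i$ takes the min output on $x'$. In the first case, we use induction. In the second case, its value on $x'$ exceeds $x'_i$. The map $\max(\cdot,x_i')$ commutes with the network and sends $x$ and $x'$ to the same vector, so the value on $x$ is the same.

If $\pi_\ell\le k$, then $V(x')=1$ and we are done. Otherwise, let $\sigma$ attain $V(x)$, so $\sigma_\ell<\pi_\ell$. Let $t$ be the last layer with $\sigma_{t-1}\ge\pi_{t-1}$. Then $\sigma_t<\pi_t$. As swaps act on neighboring wires, both routes pass through the same swap in layer $t$, where $\sigma$ takes the max output and $\pi$ the min output. By the claim, $v_t,\dots,v_\ell$ are also the values along $\sigma$ on $x'$, and $v_t>x_i'$. Let $\sigma'$ follow $\pi$ up to this swap and $\sigma$ afterwards. On $x'$, its first $t$ layers contribute the factor $1/(1+v_t-x_i')$. Since
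\[
\prod_{u=1}^{t}\bigl(1+|v_u-v_{u-1}|\bigr)\ge1+v_t-x_i\ge1+v_t-x_i',
\]
we obtain $V(x')\ge W_{x'}(\sigma')\ge W_x(\sigma)=V(x)$.
\end{proof}

\paragraph{Insertion network.}
For exact rank-monotonicity, we use the insertion network~\cite{knuth}, which consists of sweeps $m=1,\dots,n-1$. Sweep $m$ receives a list $y_1,\dots,y_m$, initially $y_1=x_1$, and a new value $c_0=x_{m+1}$. It returns the list $y'$ given by
\begin{equation}\label{eq:sweep}
y_j'=\smax(c_{j-1},y_j),\qquad c_j=\smin(c_{j-1},y_j)\qquad(j=1,\dots,m),\qquad y'_{m+1}=c_m.
\end{equation}
Swap $j$ of sweep $m$ can be placed in layer $m+j-1$, which gives $2n-3$ layers.

\begin{theorem}[An Exactly Rank-Monotonic Network]\label{thm:exact}
For every $n\ge2$, there are inverse temperatures $\beta_g$, one per swap, such that the insertion network with sigmoid functions $\fO$ is rank-monotonic.
\end{theorem}

The proof is given in Appendix~\ref{sec:proofs}. It chooses the swaps from last to first and makes each much steeper than all later ones. If the inputs of a swap are far apart, the token almost surely follows its own value. If they are close, the positive derivative contributed by this swap outweighs everything that the later swaps contribute. Because the temperatures are widely separated, the construction serves to establish the optimal order of the depth and is not meant for training.

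\section{Rank-Monotonicity of Other Differentiable Sorting Operators}

The obstructions above come from the network structure. For \emph{perturbed sorting}~\cite{berthet}, $T_{k,i}(x)$ is the probability that $i$ is in the top $k$ of $x+Z$, for noise $Z$ independent of $x$. This is non-decreasing in $x_i$ and non-increasing in the other scores, because the same holds for each value of $Z$.

For \emph{LapSum}~\cite{lapsum}, $T_{k,i}(x)=F(x_i-b)$, where $F$ is a Laplace distribution function and $b$ solves $\sum_jF(x_j-b)=k$. Raising $x_j$ raises $b$. This lowers $T_{k,i}$ for all $i\ne j$, and thus raises $T_{k,j}$.

\begin{table}[h]
\centering
\caption{Monotonicity of the top-$k$ probabilities of an item in its own score and in the other scores. All networks are admissible, and $n\ge4$.}
\label{tab:overview}
\smallskip
\begin{tabular}{lccc}
\toprule
Operator & Layers & Own score & Other scores\\
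\midrule
Any shallow network & $<n/2$ & fails by unbounded factors & fails\\
Bitonic network & $\mathcal O(\log^2n)$ & fails by unbounded factors & fails\\
Odd-even network & $n$ & holds up to a bounded factor & fails\\
Network of Theorem~\ref{thm:exact} & $2n-3$ & holds & fails\\
\midrule
Perturbed sorting, LapSum & -- & holds & holds\\
\bottomrule
\end{tabular}
\end{table}

\section{Numerical Example}

The effect can be checked by hand on the four-wire bitonic network. Its layers are $(1,2),(3,4)$; then $(1,4),(2,3)$; then $(1,2),(3,4)$, with each max output on the smaller index. We use $\fO$ with $\epsilon=1$. A swap with gap $d\ge4$ then moves each value by $1$ towards the other, and the token jumps with probability $1/d$. For $x=(200,100,10,x_4)$, we obtain
\begin{align*}
x_4=0:&\qquad T_{1,4}=\frac{0.9}{198}\cdot\frac{97}{98}+\frac{0.1}{92}\cdot\frac1{98}\approx4.5\cdot10^{-3},\\
x_4=20:&\qquad T_{1,4}=\frac{0.1}{188}\cdot\frac{97}{98}+\frac{0.9}{82}\cdot\frac1{98}\approx6.4\cdot10^{-4}.
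\end{align*}
Item $4$ moves up from fourth to third place, and its top-$1$ probability falls by a factor of about seven. Multiplying all scores by $1/(16\beta)$ gives the same probabilities at any other $\beta$.

\section{Conclusion}

Monotonic, error-bounded swaps give monotonic values at logarithmic depth. We showed that monotonic ranks require linear depth with these swaps, and that linear depth suffices. The leading constant remains open: it lies between $1/2$ and $1$ for bounded violations, and between $1/2$ and $2$ for the exact property. It is also open whether the exact property can be attained for all $n$ with one sigmoid function and one temperature shared by all swaps.

\appendix
\section{Additional Proofs}\label{sec:proofs}

This appendix proves Theorem~\ref{thm:exact}. Number the swaps $g=1,\dots,G$ sweep by sweep, in the order of~\eqref{eq:sweep}. Swap $g$ uses the $C^1$ function $f_g=\fO$ of~\eqref{eq:fO} with error $\epsilon_g$. We always require $\epsilon_g\le1$ and $20\epsilon_g\le\epsilon_{g+1}$.

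For $d=a-b$, the derivatives of $\smax(a,b)$ and $\smin(a,b)$ with respect to $a$ are $\phi_g(d)$ and $\phi_g(-d)=1-\phi_g(d)$. Direct calculation from~\eqref{eq:fO} gives
\begin{equation}\label{eq:phi}
\phi_g(d)=\min\Bigl\{1,\max\Bigl\{0,\frac12+\frac d{8\epsilon_g}\Bigr\}\Bigr\},\qquad f_g'(d)\le\frac{f_g(d)f_g(-d)}{3\epsilon_g}.
\end{equation}
Both outputs lie between $a$ and $b$, and each is within $\epsilon_g\le1$ of the corresponding hard output.

\paragraph{States.}
A \emph{state} is the vector of the $n$ wire values just before a swap $g$. It determines all later values. Let $D_g$ be the set of vectors at maximum-norm distance less than $\epsilon_g/10$ from a state that the hard network can have before swap $g$. Thus $D_1=\R^n$, and we set $D_{G+1}=\R^n$. Swap $g$ maps $D_g$ into $D_{g+1}$, because $\epsilon_g/10+\epsilon_g\le\epsilon_{g+1}/10$. We write ``before swap $g$'' for ``for all states in $D_g$'', and ``after swap $g$'' for ``for all states in $D_{g+1}$''. A statement made after swap $g$ involves only $\epsilon_{g+1},\dots,\epsilon_G$.

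A \emph{segment} is a piece of a wire between consecutive swaps, or an input or output of the network. We use the same symbol for a segment and its value. Fix $k$; no constant below depends on it. Let $q(u)$ be the probability that a token on segment $u$ ends in the top $k$. For a swap $g$ with max output $u^+$ and min output $u^-$, put $\Gamma_g=q(u^+)-q(u^-)$. If $u$ is an input of $g$, and $d$ is its value minus that of the other input, then
\begin{equation}\label{eq:q}
q(u)=f_g(d)\,q(u^+)+f_g(-d)\,q(u^-).
\end{equation}
To bound derivatives, we define $\Omega=0$ on the outputs of the network and
\begin{equation}\label{eq:Omega}
\Omega(u)=f_g'(d)\,\Gamma_g+\phi_g(d)\,\Omega(u^+)+\phi_g(-d)\,\Omega(u^-).
\end{equation}
Within sweep $m$, we index the swaps by $j=1,\dots,m$ as in~\eqref{eq:sweep} and write
\begin{gather*}
d_j=c_{j-1}-y_j,\qquad\theta_j=f_j(d_j),\qquad\bar\theta_j=1-\theta_j,\\
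\gamma_j=q(y_j)-q(y_{j+1}),\qquad\gamma_j'=q(y_j')-q(y_{j+1}').
\end{gather*}
The $\gamma'_j$ of one sweep are the $\gamma_j$ of the next. For $j<m$, we have
\begin{equation}\label{eq:d}
d_{j+1}=\mu_j(d_j)+y_j-y_{j+1},\qquad \min(d_j,0)\le\mu_j(d_j)\le\min(d_j,0)+1 .
\end{equation}

\begin{lemma}[Signs]\label{lem:signs}
All $\Gamma$, $\gamma$, $\gamma'$, and $\Omega$ that are determined by a state in some $D_g$ are non-negative. Before swap $j<m$ of sweep $m$,
\begin{equation}\label{eq:gamma}
\gamma_j\ge\bar\theta_j\gamma_j'+\frac{\epsilon_j}{40\epsilon_{j+1}}\max(\theta_j,\theta_{j+1})\,\Gamma_{j+1}.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:q}, $q(y_j)=q(y_j')-\theta_j\Gamma_j$ and $q(c_{j-1})=q(y_j')-\bar\theta_j\Gamma_j$. Hence $\Gamma_m=\gamma_m'$ and, for $j<m$,
\begin{equation}\label{eq:rec}
\Gamma_j=\gamma_j'+\bar\theta_{j+1}\Gamma_{j+1},\qquad
\gamma_j=\bar\theta_j\gamma_j'+\kappa\,\Gamma_{j+1},\qquad\text{where }\kappa=\theta_{j+1}-\theta_j\bar\theta_{j+1}.
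\end{equation}
The hard list is sorted, so $y_j-y_{j+1}\ge-\epsilon_j/5$ before swap $j$. We bound $\kappa$ using~\eqref{eq:d} and $\epsilon_{j+1}\ge20\epsilon_j$.
\begin{itemize}
\item If $d_j\ge\epsilon_j$, then $\mu_j(d_j)\ge7\epsilon_j/16$, so $d_{j+1}\ge\epsilon_j/5$. Thus, $\kappa\ge2\theta_{j+1}-1\ge\epsilon_j/(40\epsilon_{j+1})$.
\item If $-8\epsilon_j\le d_j\le\epsilon_j$, then $\theta_j\le9/16$. Also $d_{j+1}\ge-\epsilon_{j+1}/2$, so $\theta_{j+1}\ge15/32$. Thus, $\kappa\ge87/512$.
\item If $d_j\le-8\epsilon_j$, then $d_{j+1}\ge2d_j$, so $\theta_{j+1}\ge f_{j+1}(2d_j)\ge f_j(d_j/2)=2\theta_j$. Thus, $\kappa\ge\theta_{j+1}/2$.
\end{itemize}
In each case, $\kappa\ge\frac{\epsilon_j}{40\epsilon_{j+1}}\max(\theta_j,\theta_{j+1})$. In the last sweep, $\gamma_j'\in\{0,1\}$. Backward induction with~\eqref{eq:rec} and~\eqref{eq:Omega} now gives non-negativity, and then~\eqref{eq:gamma}.
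\end{proof}

\begin{lemma}[Derivatives]\label{lem:der}
Before swap $g$, any two segments $u,v$ of the state, possibly equal, satisfy $|\partial q(v)/\partial u|\le\Omega(u)$.
\end{lemma}

\begin{proof}
We use backward induction on $g$; at the outputs, $q$ is constant. The value $q(v)$ is a convex combination of values of $q$ on the next state. If $u$ is not an input of $g$, the coefficients do not depend on $u$, and the bound is inherited. If $u$ is an input, differentiating the coefficients gives $0$ or $\pm f_g'(d)\Gamma_g$. By the chain rule, the remaining terms are at most $\phi_g(d)\Omega(u^+)+\phi_g(-d)\Omega(u^-)$ in absolute value.
\end{proof}

\begin{lemma}[Close Values]\label{lem:close}
Let $L\ge0$, and consider swap $j$ of sweep $m$.
\begin{enumerate}
\item[(a)] After this swap, $y_j'-c_j\le L$ implies $\Omega(y_j')+\Omega(c_j)\le A\,\Gamma_j$, where $A$ depends only on $L$ and the later swaps.
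\item[(b)] If $j<m$, then before this swap, $y_j-y_{j+1}\le L$ implies $\Omega(y_j)+\Omega(y_{j+1})\le A\,\gamma_j$, where $A$ depends only on $L$, this swap, and the later swaps.
\end{enumerate}
\end{lemma}

\begin{proof}
We use backward induction over all swaps, and write $\lesssim$ for an inequality up to a factor with the stated dependence. For every $L'$, part (b) for the next sweep gives
\begin{equation}\label{eq:next}
y_j'-y_{j+1}'\le L'\quad\Longrightarrow\quad\Omega(y_j')+\Omega(y_{j+1}')\lesssim\gamma_j',
\end{equation}
with a factor that depends on $L'$. In the last sweep, this holds because the left-hand sum is zero. For $j<m$, \eqref{eq:Omega} gives
\begin{equation}\label{eq:carry}
\Omega(c_j)\le f_{j+1}'(d_{j+1})\Gamma_{j+1}+\Omega(y_{j+1}')+\phi_{j+1}(-d_{j+1})\,\Omega(c_{j+1}).
\end{equation}

(a) For $j=m$, this is~\eqref{eq:next}. Let $j<m$. Since $y'_{j+1}\ge c_j-1$, we have $y_j'-y_{j+1}'\le L+1$. So~\eqref{eq:next} and~\eqref{eq:rec} give $\Omega(y_j')+\Omega(y_{j+1}')\lesssim\gamma'_j\le\Gamma_j$. By~\eqref{eq:phi}, the first term of~\eqref{eq:carry} is $\lesssim\bar\theta_{j+1}\Gamma_{j+1}\le\Gamma_j$.

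The last term vanishes unless $d_{j+1}<4\epsilon_{j+1}$, in which case $\bar\theta_{j+1}\ge1/4$. Hard states satisfy $y_j'\ge y_{j+1}$, so here $y_j'\ge y_{j+1}-1$ and $d_{j+1}\ge-L-1$. The outputs of swap $j+1$ thus differ by at most $|d_{j+1}|\le L+4$. Part (a) for that swap gives $\Omega(c_{j+1})\lesssim\Gamma_{j+1}\le4\Gamma_j$.

(b) By~\eqref{eq:Omega} and~\eqref{eq:carry},
\begin{align*}
\Omega(y_j)+\Omega(y_{j+1})\le{}& f_j'(d_j)\Gamma_j+2f_{j+1}'(d_{j+1})\Gamma_{j+1}\\
&+\phi_j(-d_j)\,\Omega(y_j')+2\,\Omega(y_{j+1}')+\bigl(\phi_j(d_j)+\phi_{j+1}(d_{j+1})\bigr)\Omega(c_{j+1}).
\end{align*}
By~\eqref{eq:phi} and~\eqref{eq:rec}, the first line on the right is $\lesssim\bar\theta_j\gamma_j'+(\theta_j+\theta_{j+1})\Gamma_{j+1}$, which is $\lesssim\gamma_j$ by~\eqref{eq:gamma}. For the second line, put $K=L+5$ and note that $-1\le y_j-y_{j+1}\le L$.
\begin{itemize}
\item If $d_j\le K$, then $\bar\theta_j\ge f_j(-K)>0$. Moreover, $y_j'\le y_j+K$ and $y_{j+1}'\ge y_{j+1}-1$. So~\eqref{eq:next} and~\eqref{eq:gamma} give $\Omega(y_j')+\Omega(y_{j+1}')\lesssim\gamma_j'\lesssim\gamma_j$.
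\item If $d_j\ge-K$, then $|d_{j+1}|\le K+1$ by~\eqref{eq:d}, so $\theta_{j+1}\ge f_{j+1}(-K-1)>0$. Part (a) for swap $j+1$ and~\eqref{eq:gamma} give $\Omega(y_{j+1}')+\Omega(c_{j+1})\lesssim\Gamma_{j+1}\lesssim\gamma_j$.
\end{itemize}
These bounds cover every term with a non-zero coefficient. Indeed, $d_j>K$ implies $\phi_j(-d_j)=0$. Likewise, $d_j<-K$ implies $d_{j+1}\le d_j+1+L<-4$, and hence $\phi_j(d_j)=\phi_{j+1}(d_{j+1})=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\lambda_g=2^{g-G-1}$. We choose $\epsilon_G,\dots,\epsilon_1$ in this order such that, on $D_g$, every segment $u$ of the state satisfies
\begin{equation}\label{eq:inv}
\partial q(u)/\partial u\ge\lambda_g\,\Omega(u).
\end{equation}
For $g=G+1$, both sides vanish. Suppose that~\eqref{eq:inv} holds for $g+1$, and put $\lambda=\lambda_{g+1}\le1$. Let $A\ge1$ be a constant from Lemma~\ref{lem:close}(a) for swap $g$ and $L=1$. It does not depend on $\epsilon_g$. Choose
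\[
0<\epsilon_g\le\lambda^2/(48A),\qquad\text{and also}\quad\epsilon_g\le\epsilon_{g+1}/20\quad\text{if }g<G.
\]
Segments that do not enter swap $g$ inherit~\eqref{eq:inv}. For an input $u$ of $g$, with $d$ as in~\eqref{eq:q}, the chain rule gives
\[
\frac{\partial q(u)}{\partial u}=f_g'(d)\,\Gamma_g+\sum_{a,b\in\{+,-\}}f_g(ad)\,\phi_g(bd)\,\frac{\partial q(u^a)}{\partial u^b}.
\]

\emph{Case $|d|\ge4\epsilon_g/\lambda$.} Let $b$ be the sign of $d$. Then $\phi_g(bd)=1$, $\phi_g(-bd)=0$, and $f_g(-bd)\le\lambda/4$. By the induction hypothesis and Lemma~\ref{lem:der},
\[
\frac{\partial q(u)}{\partial u}\ge f_g'(d)\,\Gamma_g+\Bigl(\frac34\lambda-\frac\lambda4\Bigr)\Omega(u^b)\ge\frac\lambda2\,\Omega(u).
\]

\emph{Case $|d|<4\epsilon_g/\lambda$.} Then $f_g'(d)\ge\lambda^2/(16\epsilon_g)\ge3A$, and $u^+-u^-\le|d|\le1$. Put $S=\phi_g(d)\Omega(u^+)+\phi_g(-d)\Omega(u^-)$. Lemma~\ref{lem:close}(a) gives $S\le A\Gamma_g\le f_g'(d)\Gamma_g/3$. By Lemma~\ref{lem:der},
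\[
\frac{\partial q(u)}{\partial u}\ge f_g'(d)\,\Gamma_g-S\ge\frac12\bigl(f_g'(d)\,\Gamma_g+S\bigr)=\frac12\,\Omega(u).
\]

This proves~\eqref{eq:inv} for $g$. For $g=1$, we have $D_1=\R^n$ and $q(x_i)=T_{k,i}(x)$. Hence $\partial T_{k,i}/\partial x_i\ge0$ everywhere, for all $i$ and $k$.
\end{proof}

\end{document}
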